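# Federated Reinforcement Learning with Unanimous Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what federated Q-learning does when the agents have different environments but the same optimal policies. We show that the algorithm `QAvg` of Jin et al. (2022) can then converge to a policy that every agent rejects, and we determine how much is lost. Let $H$ be the horizon and $\kappa\le 1/H$ the heterogeneity. Suppose each round has $E$ local steps of size $\eta\le 1/2$, and put $\tau=\eta(E-1)$. For any fixed number $n\ge2$ of agents, the worst-case loss is

$$\Theta\Big(\min\Big\{H,\ (1-\eta/H)^E\big(\kappa^2H^3+\kappa H^2\min\{\tau,H\}\big)\Big\}\Big).$$

An intermediate amount of local training is thus the most dangerous. Deleting the exponential factor gives the tight bound for arbitrary federations. We also prove that, for every finite $E$, a nonexpansive entrywise aggregation rule respects unanimity only if it follows one fixed agent. Moreover, every continuous symmetric server has a rest point that violates unanimity.

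## 1 Introduction

In federated reinforcement learning (FedRL), $n$ agents in $n$ environments train one policy without pooling their experience. Jin et al. (2022) considered environments with different state transitions and proposed `QAvg`, which alternates $E$ local Q-learning updates with an average of the Q tables. The cost of heterogeneity is usually attributed to conflict: different environments call for different policies, so a shared policy must compromise.

Heterogeneity need not bring conflict. Robots with different amounts of wheel slip may all have the same best route. We call such a federation *unanimous*. Each agent would find the right policy alone, and one would expect collaboration to preserve it.

We study two questions. First, how much can `QAvg` lose on a unanimous federation? Second, can a different aggregation rule, such as the median, guarantee that nothing is lost? Our contributions are as follows.

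- We give matching upper and lower bounds on the loss of the limiting policy, for unanimous federations and for arbitrary ones. For $1\le\tau\le H$, the upper bound improves the standard estimate $O(\kappa H^3)$ by a factor $H/\tau$.
- We show that the loss under unanimity is not monotone in $E$. At $\kappa=H^{-2}$ it is $\Theta(1/H)$ for $E=1$, $\Theta(H)$ for $\tau\approx H$, and zero for $E=\infty$.
- We prove two impossibility theorems, one for entrywise rules and one for servers that may mix entries and keep memory.

## 2 Related Work

**Heterogeneous FedRL.** Jin et al. (2022) show that, with diminishing steps, `QAvg` converges to the optimal Q function of an *imaginary environment* with averaged transitions. They remark that $E=\infty$ behaves differently. Wang, Yang and Su (2024) bound the error of the Q table from above and below, and show that local steps can slow convergence. Converting a table error into a policy loss costs a factor $H$ (Singh and Yee, 1994), which we avoid by bounding Bellman residuals. Labbi et al. (2025) show that federated Q-learning can be suboptimal because the best shared policy may need to randomize. That obstruction is absent under unanimity.

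**Averaged models.** That a random mixture of games can reverse their common verdict is Parrondo's paradox (Harmer and Abbott, 1999). Our $\kappa^2$ term is of this kind. Its upper bound is a second-order expansion like that of Mannor et al. (2007). For $E=\infty$, `QAvg` is the QMDP heuristic, which is known to be capable of postponing a decision forever (Littman, Cassandra and Kaelbling, 1995). We show that finitely many local steps cause this even when there is nothing to disagree about. Our residual bound adapts the probabilistic analysis of Krasnosel'skiĭ–Mann iterations by Cominetti, Soto and Vaisman (2014).

**Social choice.** Theorem 3 is in the tradition of Arrow (1951). Its closest relatives concern agents with different discount factors (Jackson and Yariv, 2015; Pitis, 2023) and the aggregation of risks in learning (Muandet, 2022). These works impose axioms on a collective preference or choice. We derive the needed structure from an iteration with any finite number of local steps. The last step of our proof is the argument of Lehrer and Wagner (1983) for linear opinion pools. The index argument for Theorem 4 is modelled on Chichilnisky (1980).

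## 3 Unanimous Federations

A *federation* consists of $n\ge2$ finite MDPs $\mathcal M_k=\langle\mathcal S,\mathcal A,R,\mathcal P_k,\gamma\rangle$ with rewards in $[0,1]$. Put $H=1/(1-\gamma)$. Let $V_k^\pi$, $V_k^*$ and $Q_k^*$ be the usual value functions of $\mathcal M_k$. The objective over stationary, possibly randomized, policies is

$$g_{d_0}(\pi)=\mathbb E_{s\sim d_0}\bar V^\pi(s),\qquad \bar V^\pi=\frac1n\sum_{k}V_k^\pi .$$

The federation is *unanimous* if all $\mathcal M_k$ have the same set of optimal policies. These policies then maximize $g_{d_0}$ for every $d_0$. Even so, `QAvg` can miss them.

**Theorem 1.** *There is a unanimous federation with two agents, six states and $\gamma=0.99$, whose transitions differ by at most $0.002$ in total variation, with the following properties.*

1. *Only one state offers a choice, and there the two agents have identical optimal Q values.*
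2. *From that state, the limiting policy of `QAvg` with $\eta=0.1$ is optimal for $E=1$ and $E=\infty$, with value above $91$.*
3. *For $E=700$, its value is $0$ for both agents.*

## 4 Algorithms: `QAvg` and Other Aggregation Rules

As in Jin et al. (2022), local updates are exact. Define

$$\mathcal T_kQ(s,a)=R(s,a)+\gamma\sum_{s'}\mathcal P_k(s'|s,a)\max_{a'}Q(s',a'),\qquad L_k=(1-\eta)I+\eta\mathcal T_k,$$

where $\eta\in(0,1]$. In each round the server broadcasts $Q$, and agent $k$ uploads $U_k=L_k^EQ$.

**`QAvg`.** The next table is $\frac1n\sum_kU_k$. The operator $L_k$ contracts the sup norm by $\beta=1-\eta/H$, so the tables converge to a unique limit $\bar Q$ with entries in $[0,H]$. The output is a greedy policy of $\bar Q$. For $E=\infty$ the limit is $Q^{\rm av}=\frac1n\sum_kQ_k^*$.

**Entrywise rules.** The mean is replaced, entry by entry, with a function $F:\mathbb R^n\to\mathbb R$ satisfying

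$$F(c,\dots,c)=c,\qquad |F(y)-F(y')|\le\|y-y'\|_\infty.$$

Examples are weighted means, trimmed means, the median, the minimum and the maximum. These conditions imply $\min y\le F(y)\le\max y$. The round map is again a contraction with a unique limit $\bar Q$ in $[0,H]^{\mathcal S\times\mathcal A}$.

**General servers.** The server keeps a state $\theta$ in a nonempty compact convex subset $\Theta$ of a Euclidean space. It broadcasts a table $Q_\theta$ that depends continuously on $\theta$, and moves to $\Phi(\theta;U_1,\dots,U_n)\in\Theta$. The map $\Phi$ is continuous and symmetric in the uploads. This allows bounded momentum, clipping, and weights that depend on whole tables. A *rest point* is a state that one round leaves unchanged.

## 5 Theoretical Analyses

### 5.1 Notation

Unmarked norms are sup norms. The imaginary environment $\mathcal M_I$ has transitions $\bar{\mathcal P}=\frac1n\sum_k\mathcal P_k$, Bellman operator $\mathcal T_I=\frac1n\sum_k\mathcal T_k$, and value functions $V_I^\pi$ and $Q_I^*$.

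A federation has *heterogeneity at most $\kappa$* if $\frac12\|\mathcal P_j(\cdot|s,a)-\mathcal P_k(\cdot|s,a)\|_1\le\kappa$ for all $j,k,s,a$. Put

$$x=\min\{\kappa H,1\},\qquad \tau=\eta(E-1),\qquad \Lambda=x^2+x\min\{\tau,H\}.$$

The *loss* is the largest value of $g_{d_0}(\pi)-g_{d_0}(\hat\pi)$ over $d_0$, policies $\pi$, and greedy policies $\hat\pi$ of $\bar Q$. Let $\mathcal L_{\rm all}$ be the supremum of the loss of `QAvg` over federations of heterogeneity at most $\kappa$. Let $\mathcal L_{\rm una}$ be the supremum over the unanimous ones.

### 5.2 Theoretical Analysis of `QAvg`

The following three lemmas assume $\kappa H\le1$. The first two handle short rounds.

**Lemma 1.** *For every policy $\pi$, $\|\bar V^\pi-V_I^\pi\|\le4x^2H$.*

**Lemma 2.** *If $\tau\le1/2$, then $\|\mathcal T_I\bar Q-\bar Q\|\le2\tau x$.*

For longer rounds, contraction alone gives $\|\bar Q-Q_k^*\|\le xH$, and hence a residual of at most $2xH$. The next lemma replaces $H$ by the length of a round.

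**Lemma 3.** *If $\eta\le1/2$, then $\|\mathcal T_k\bar Q-\bar Q\|\le111(1+\tau)x$ for every $k$.*

**Theorem 2 (Worst-case loss of `QAvg`).** *There are absolute constants $c,C>0$ such that, for all $n\ge2$, $\gamma\in[1/2,1)$, $\kappa\in(0,1]$, $\eta\in(0,1/2]$ and finite $E\ge1$,*

$$cH\min\{1,\Lambda\}\le\mathcal L_{\rm all}\le CH\min\{1,\Lambda\},$$

$$cH\min\{1,\beta^E\Lambda\}\le\mathcal L_{\rm una}\le CH\min\{1,n\beta^E\Lambda\}.$$

*The factor $n$ can be dropped when $\tau\le H$. The lower bounds use at most seven states, and every agent suffers the loss.*

**Remark 1.** Fix $n$ and let $H^{-2}\le\kappa\le H^{-1}$. The unanimous loss passes through four regimes.

| Local training $\tau$ | Order of $\mathcal L_{\rm una}$ |
|---|---|
| $\tau\le\kappa H$ | $\kappa^2H^3$ |
| $\kappa H\le\tau\le1/(\kappa H)$ | $\tau\kappa H^2$ |
| $1/(\kappa H)\le\tau\le H\ln(e\kappa H^2)$ | $H$ |
| $\tau\ge H\ln(e\kappa H^2)$ | $\beta^E\kappa H^3$ |

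The diminishing steps of Jin et al. lead to $Q_I^*$, which is also the limit for $E=1$. They therefore belong to the first row.

**Remark 2.** Adopting the optimal policy of any one agent loses at most $2xH$ on any federation, because $\|V_j^\pi-V_k^\pi\|\le xH$. For $1\ll\tau\le\min\{H,1/x\}$, the worst case of `QAvg` is larger by a factor of order $\tau$.

**Remark 3.** Lemma 1 of Jin et al. states that $\bar V^\pi\ge V_I^\pi$. This inequality fails in general, as shown at the end of Section C, and we do not use it.

### 5.3 Theoretical Analysis of Other Aggregation Rules

An entrywise rule *respects unanimity* if, on every unanimous federation, every greedy policy of its limit is optimal. The mean does so for $E=\infty$. For finite $E$, only a dictatorship does.

**Theorem 3 (Entrywise rules).** *Fix $n\ge2$, $\gamma\in(0,1)$, $\eta\in(0,1]$ and $E<\infty$. An entrywise rule respects unanimity if and only if there is an agent $k$ such that $\bar Q=Q_k^*$ on every federation.*

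Allowing the server to mix entries and keep memory does not yield a symmetric solution.

**Theorem 4 (General servers).** *Fix $n,\gamma,\eta,E$ as in Theorem 3. There are $\mathcal S,\mathcal A,R$, with $|\mathcal S|=2E+5$ and $|\mathcal A|=2$, for which the following holds. Every general server has, on some unanimous federation, a rest point whose table has a greedy policy that is suboptimal for every agent.*

**Remark 4.** Theorem 4 excludes a guarantee from every initialization. It does not claim that the bad rest point is stable. Symmetry is needed, since dictatorships are safe. Continuity is needed as well. Consider the symmetric server that adopts the upload closest to the current table, breaking ties lexicographically. Its only rest points are the tables $Q_k^*$.

## 6 Conclusion

Agreement among the agents does not protect federated Q-learning. Short rounds lose value because they mix incompatible transitions. Longer rounds lose more because temporary disagreement makes waiting look profitable. Within the two classes of servers we considered, no symmetric rule removes the problem.

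Our results concern limits under exact local updates. We have not determined the sharp loss for $\eta>1/2$, or the sharp dependence of $\mathcal L_{\rm una}$ on $n$ for $\tau>H$.

# Supplementary Materials

Let $Q_t^k=L_k^tQ$ be the local tables in a round that starts from $Q$. Except in Section E, we take $Q=\bar Q$. Put $\lambda=1-(1-\eta)^E$ and $\omega_t=\eta(1-\eta)^{E-1-t}/\lambda$ for $0\le t<E$. These weights are nondecreasing and sum to one. For every entry $e=(s,a)$,

$$U_k(e)=(1-\lambda)Q(e)+\lambda y_k(e),\qquad y_k(e)=\sum_{t<E}\omega_t\,\mathcal T_kQ_t^k(e).\tag{1}$$

For `QAvg` this gives $\bar Q(e)=\frac1n\sum_ky_k(e)$.

Our constructions have one decision state $o$. At all other states the actions are identical. The states $\top$ and $\bot$ are absorbing, with rewards $1$ and $0$. An action at $o$ *copies* a state if it has the same reward and transitions. By (1), it then has the same limit and the same local values.

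## A Proof of Theorem 1

We describe the construction in the generality needed for Theorem 2. Let $\gamma\ge1/2$ and $x=\kappa H\le1$, and put

$$p=\frac{\gamma\kappa}{1-\gamma+\gamma\kappa}=\frac{\gamma x}{1+\gamma x}\in\Big[\frac x3,\frac12\Big].$$

Call $\lfloor n/2\rfloor$ agents *early* and the others *late*. The fraction $\mu$ of early agents satisfies $\mu(1-\mu)\ge2/9$.

**A four-state chain.** The states are pairs $(h,z)$ with phase $h\in\{1,2\}$ and bit $z\in\{0,1\}$. The reward is $z$. Given the current state, the coordinates move independently.

- Phase 1 changes to phase 2 with probability $(1-\gamma)/\gamma$, and phase 2 is permanent. Call this kernel $J$.
- With probability $\kappa$ the bit is overwritten by $\chi_k(h)$, and otherwise it is kept. Here $\chi_k=(1,0)$ for early agents and $\chi_k=(0,1)$ for late agents.

The heterogeneity is $\kappa$. Since $H(1-p)=1/(1-\gamma(1-\kappa))$, the operator $\mathcal T_k$ preserves tables of the form $H(1-p)z+f(h)$. It acts on them by

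$$f\mapsto p\chi_k+\gamma Jf .$$

The fixed point is $pH(\frac12,0)$ for early agents and $pH(\frac12,1)$ for late agents. The linear part does not depend on $k$, so the limit of `QAvg` is their average, $\bar f=pH(\frac12,1-\mu)$.

The matrix $(1-\eta)I+\eta\gamma J$ has eigenvectors $(1,1)$ and $(1,0)$, with eigenvalues $\beta$ and $\beta_1=1-2\eta/H\in[0,\beta^2]$. An early agent starts each round at its own fixed point plus $pH(1-\mu)(0,1)$. With $q=H(1-p/2)$, its local values at the state $(1,1)$ are therefore

$$Q_t^k(1,1)=q+pH(1-\mu)(\beta^t-\beta_1^t)\ \ge\ q+pH(1-\mu)\beta^t(1-\beta^t).\tag{2}$$

The true value of this state is $q$ for every agent, and also $\bar Q(1,1)=q$.

**The decision.** Let $0<\ell\le q/H$. The state $o$ has three actions.

- *Enter* copies $(1,1)$.
- *Settle* pays $q/H$ and moves to an absorbing state that pays $q/H$.
- *Wait* pays $q/H-\ell$ and stays at $o$.

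Every agent has $Q_k^*(o,\cdot)=(q,q,q-\ell)$, so the federation is unanimous. The limit assigns $q$ to both *enter* and *settle*.

To bound the limit at *wait*, apply (1). Bound $\max_aQ_t^k(o,a)$ from below by (2) for early agents, and by the value $q$ of *settle* for late agents. This gives

$$\bar Q(o,\text{wait})\ge q-\ell+\gamma B,\qquad B=\mu(1-\mu)pH\sum_{t<E}\omega_t\beta^t(1-\beta^t).\tag{3}$$

If $\ell<\gamma B$, the greedy policy waits forever and every agent loses $H\ell$.

**The numbers.** Take $n=2$, $\gamma=0.99$, $\kappa=0.002$, $\eta=0.1$ and $\ell=q/H$, so that waiting pays nothing. Then $pH>16.5$ and $91<q<92$.

Let $E=700$. The indices $600\le t<700$ have total weight above $0.999$, and for them $\beta^t\in[0.45,0.55]$. Hence

$$\gamma B>0.99\cdot\tfrac14\cdot16.5\cdot0.247>1>\ell,$$

and the limiting policy has value $0$. For $E=1$ and $E=\infty$ the limits are $Q_I^*$ and $Q^{\rm av}$. Both equal $(q,q,q-\ell)$ at $o$. ∎

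## B Proofs of Lemmas 1, 2 and 3

Here $x=\kappa H$. For tables with entries in $[0,H]$,

$$\|\mathcal T_jQ-\mathcal T_kQ'\|\le x+\gamma\|Q-Q'\|.\tag{4}$$

**Proof of Lemma 1.** Let $\Gamma_k=(I-\gamma\mathcal P_k^\pi)^{-1}$, $\Gamma=(I-\gamma\bar{\mathcal P}^\pi)^{-1}$ and $\Delta_k=\mathcal P_k^\pi-\bar{\mathcal P}^\pi$. Two applications of the resolvent identity give

$$\Gamma_k=\Gamma+\gamma\Gamma\Delta_k\Gamma+\gamma^2\Gamma\Delta_k\Gamma_k\Delta_k\Gamma .$$

The middle term averages to zero over $k$. The last has operator norm at most $4\kappa^2H^3$. Apply the averaged identity to the reward vector. ∎

**Proof of Lemma 2.** Let $r=\mathcal T_I\bar Q-\bar Q$ and $\delta_t^k=\mathcal T_kQ_t^k-Q_t^k=(Q_{t+1}^k-Q_t^k)/\eta$. Since $L_k$ is nonexpansive, $\|\delta_t^k\|\le\|\delta_0^k\|\le\|r\|+x$. Therefore

$$\|\delta_t^k-\delta_0^k\|\le2\|Q_t^k-\bar Q\|\le2\eta t(\|r\|+x).$$

Averaged over $k$ and $0\le t<E$, the vectors $\delta_t^k$ give $0$ and the vectors $\delta_0^k$ give $r$. Thus $\|r\|\le\tau(\|r\|+x)$, which proves the claim. ∎

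**Proof of Lemma 3.** Keep $Q_t^k$ for $0\le t<E$, and extend it to all integers $t$ with period $E$. For $l\ge0$, define

$$D(l)=\max_{t,j,k}\|Q_{t+l}^j-Q_t^k\|.$$

This function has period $E$. By (4), each local step increases the distance between two agents by at most $\eta x$. With $M=1+\tau$, we get $x+D(0)\le Mx$.

*Step 1: a recursion for $D$.* Let $G,G'$ be independent, with $\Pr(G=i)=\Pr(G'=i)=\eta(1-\eta)^{i-1}$ for $i\ge1$. Unrolling the local updates and averaging steps backwards in time gives

$$Q_t^k=\mathbb E\,Y_{t-G}.\tag{5}$$

Here $Y_i$ lies in the convex hull of $\{\mathcal T_jQ_i^j\}_j$ and may depend on $k$ and $t$. By (4), points in the hulls at times $i+m$ and $i$ are within $x+D(m)$ of each other.

Fix $l\ge1$, and couple the expansions (5) at times $t+l$ and $t$ as follows. The first uses the delay $G$. The second uses $G-l$ if $G>l$, and $G'$ otherwise. By memorylessness, the second delay is also geometric. The resulting times differ by

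$$N=(l-G+G')\,\mathbf 1\{G\le l\},\qquad\text{with }\ \mathbb EN=l.$$

Consequently

$$D(l)\le x+\mathbb E\,D(N).\tag{6}$$

*Step 2: a concave test function.* Let $\psi(u)=1-e^{-\eta u/M}$. Since $\eta\le1/2$,

$$\Pr(\eta G'\le\tfrac12)=1-(1-\eta)^{\lfloor1/(2\eta)\rfloor}\ge1-e^{-1/4}>\tfrac15 .$$

Hence $\mathbb E(1-\eta G')_+^2\ge1/20$. For $0\le m<E$ we have $\eta m+1\le M$. Using $e^u\ge1+u+u_+^2/2$ and $\mathbb E\,\eta G'=1$, we obtain

$$\psi(m+1/\eta)-\mathbb E\psi(m+G')=e^{-(\eta m+1)/M}\,\mathbb E\big[e^{(1-\eta G')/M}-1\big]\ge\frac1{40eM^2}\ge\frac1{109M^2}.$$

Let $1\le l\le E$ and $\rho=\Pr(G\le l)>0$. On $\{G\le l\}$, apply this estimate with $m=l-G$. Then apply Jensen's inequality to $\mathbb E[N\mid G]$. The result is

$$\mathbb E\psi(N)\le\psi(l)-\frac{\rho}{109M^2}.\tag{7}$$

*Step 3: a maximum principle.* Let $A\ge0$ be the least number such that $D(l)\le Mx+A\psi(l)$ for all $l\ge1$. Suppose $A>0$. Since $D$ is periodic and $\psi$ increases, equality holds at some $l\le E$. We have $N\ge1$ on $\{G\le l\}$, and $N=0$ otherwise. So (6) gives

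$$Mx+A\psi(l)\le(1-\rho)Mx+\rho(x+Mx)+A\,\mathbb E\psi(N).$$

Together with (7), this yields $A\le109M^2x$.

Finally, use (5) at $t=0$ and $\psi(u)\le\eta u/M$:

$$\|\mathcal T_k\bar Q-\bar Q\|\le x+\mathbb E\,D(G)\le x+Mx+A/M\le111Mx.\qquad∎$$

## C Proof of Theorem 2

### C.1 Upper bounds

We use a standard fact. Suppose $\hat\pi$ is greedy for $Q$ and $\|\mathcal TQ-Q\|\le\epsilon$ in some MDP. Then both $Q^*$ and $Q^{\hat\pi}$ are within $H\epsilon$ of $Q$, so $V^*-V^{\hat\pi}\le2H\epsilon$.

We also have

$$\|\bar Q-Q_k^*\|\le xH.\tag{8}$$

This is trivial if $x=1$. Otherwise, consider the tables with entries in $[0,H]$ that lie within $xH$ of $Q_k^*$. By (4), every $L_j$ preserves this closed convex set, so it contains $\bar Q$.

**Arbitrary federations.** The loss is at most $H$, which settles the case $x=1$. For $x<1$ there are three cases.

- If $\tau\le1/2$, Lemma 2 shows that $\hat\pi$ is $4\tau xH$-optimal in $\mathcal M_I$. By Lemma 1, the loss is at most $(8x^2+4\tau x)H$.
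- If $1/2<\tau\le H$, Lemma 3 gives $V_k^*-V_k^{\hat\pi}\le666\,\tau xH$ for every $k$.
- If $\tau>H$, then (8) bounds each residual by $2xH$. The loss is at most $4xH^2$.

**Unanimous federations.** If $\tau\le H$, then $\eta/H\le1/4$ and $\eta E/H\le5/4$. Hence $\beta^E\ge e^{-5/3}$, and the preceding bound suffices.

Let $\tau>H$. Contraction and (8) give $\|\bar Q-Q^{\rm av}\|\le\epsilon$, where $\epsilon=\beta^ExH$. Let $\pi^*$ be a common deterministic optimal policy, and let $a$ be greedy for $\bar Q$ at $s$. The gaps $V_k^*(s)-Q_k^*(s,a)$ are nonnegative, and their mean is

$$Q^{\rm av}(s,\pi^*(s))-Q^{\rm av}(s,a)\le2\epsilon .$$

Each gap is thus at most $2n\epsilon$. Summing the discounted gaps gives $V_k^*-V_k^{\hat\pi}\le2nH\epsilon\le2nH\beta^E\Lambda$.

### C.2 Lower bounds

We may assume $\kappa\le1/H$, since decreasing $\kappa$ to $1/H$ does not change $x$. Let $p$ and $\mu$ be as in Section A.

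**Case $\tau>x/100$.** Here $\Lambda\le101x\min\{\tau,H\}$. The indices $t\ge(E-1)/2$ have total weight at least $1/2$. For these indices,

$$\beta^t\ge\beta^E,\qquad1-\beta^t\ge1-e^{-\tau/(2H)}\ge\frac{\min\{\tau,H\}}{3H}.$$

So the quantity in (3) satisfies $B\ge\beta^Ex\min\{\tau,H\}/81$. Choosing $\ell=\min\{1/2,B/4\}$ proves the bound on $\mathcal L_{\rm una}$.

For $\mathcal L_{\rm all}$, let *enter* copy $(2,1)$ instead, and redefine $q=\bar Q(2,1)=H(1-p\mu)\ge H/2$. A late agent has $Q_t^k(2,1)=q+pH\mu(1-\beta^t)$. Using *settle* for the early agents, we obtain the inequality in (3) with

$$B=\mu(1-\mu)pH\sum_{t<E}\omega_t(1-\beta^t)\ge\frac{x\min\{\tau,H\}}{81}.$$

For $\ell=\min\{1/2,B/4\}$, the greedy policy again waits. Every agent would gain $H\ell$ by settling.

**Case $\tau\le x/100$.** Here $\Lambda\le1.01x^2$. Give early agents the sign $+$ and late agents the sign $-$. Take three states $u,u_+,u_-$ with zero reward. In each of them an agent stays with probability $1-\kappa$ and otherwise leaves, as follows. An agent of sign $\sigma$ goes from $u$ to $u_\sigma$, from $u_\sigma$ to $\top$, and from $u_{-\sigma}$ to $\bot$.

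Every agent values $u$ at $p^2H$. Its value in $\mathcal M_I$ is only

$$\big(\mu^2+(1-\mu)^2\big)p^2H\le\tfrac59p^2H .$$

At $o$, let *enter* copy $u$, and let *settle* pay $\frac34p^2$ forever. All agents strictly prefer *enter*. By Lemma 2, $\|\bar Q-Q_I^*\|\le2\tau xH\le x^2H/50$. Since $x\le3p$,

$$\bar Q(o,\text{enter})\le\big(\tfrac59+\tfrac9{50}\big)p^2H<\tfrac34p^2H=\bar Q(o,\text{settle}).$$

Every agent therefore loses $p^2H/4\ge x^2H/36$. This proves both lower bounds. ∎

For Remark 3, interchange $\top$ and $\bot$ in the last chain. Then $\bar V(u)=0$, whereas $V_I(u)=2\mu(1-\mu)p^2H>0$.

## D Proof of Theorem 3

If $\bar Q=Q_k^*$ on every federation, the rule clearly respects unanimity. Conversely, suppose that $F$ respects unanimity.

For $y\in\mathbb R^n$, let $\phi(y)$ be the unique solution $q$ of

$$q=F\big((1-\lambda)q\mathbf 1+\lambda y\big).$$

The function $\phi$ is nonexpansive, and $\phi(c\mathbf 1)=c$. By (1), every entry of every federation satisfies

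$$\bar Q(e)=\phi(y(e)),\qquad y(e)\in\mathcal D=\{y\in[0,H]^n:\max y-\min y\le\gamma H\}.\tag{9}$$

Put $\mathcal D'=\mathcal D\cap(0,H)^n$. For $y\in\mathcal D$, the *lottery* $y$ is a state with reward $r=\min\{1,\min y\}$. From it, agent $k$ moves to $\top$ with probability $(y_k-r)/(\gamma H)$, and otherwise to $\bot$. Its vector of true values is $y$, and its limit is $\phi(y)$.

**Step 1: limits depend only on true values.** In a federation with one action, let a state $e$ have true values $v\in\mathcal D'$. We claim that $\bar Q(e)=\phi(v)$.

Add a state $o$ that no transition enters. One of its actions copies $e$, and the other copies the lottery $v\pm\epsilon\mathbf 1$. For either sign and small $\epsilon>0$, the new federation is unanimous, and the limits at the old states are unchanged. Hence

$$\phi(v-\epsilon\mathbf 1)\le\bar Q(e)\le\phi(v+\epsilon\mathbf 1).$$

Let $\epsilon\to0$.

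**Step 2: $\phi$ is linear on $\mathcal D$.** A *corridor* is a deterministic path $c_0\to\dots\to c_{E-1}$ with zero rewards. Let $c_{E-1}$ lead with equal probabilities to lotteries $y,y'\in\mathcal D'$. All agents upload the same number at $c_0$, so

$$\bar Q(c_0)=\sum_{i<E}\binom Ei(\eta\gamma)^i(1-\eta)^{E-i}\bar Q(c_i)+(\eta\gamma)^E\,\frac{\phi(y)+\phi(y')}2 .$$

By Step 1, $\bar Q(c_i)=\phi\big(\gamma^{E-i}(y+y')/2\big)$. It follows that $\phi(y)+\phi(y')$ depends only on $y+y'$. In particular, it equals $2\phi\big((y+y')/2\big)$.

Being continuous, $\phi$ is affine on the convex set $\mathcal D$, which has nonempty interior. Since $\phi$ fixes constants, $\phi(y)=\langle w,y\rangle$ on $\mathcal D$, with $\sum_kw_k=1$. Nonexpansiveness gives $\|w\|_1\le1$. Thus $w$ is a probability vector.

**Step 3: $w$ is a point mass.** Choose $\xi\in(0,1)^n$ with distinct coordinates, and let a corridor lead to the single lottery $c_E$ with values $\gamma H\xi$. Add a state $e$ with zero reward. From $e$, agent $k$ moves to $c_0$ with probability $\xi_k$, and otherwise to $\bot$.

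Steps 1 and 2 give $\bar Q(c_i)=\gamma^{E+1-i}H\langle w,\xi\rangle$. The residuals at $c_0,\dots,c_{E-1}$ therefore vanish, and the local value at $c_0$ is constant throughout a round. By (9),

$$\bar Q(e)=\gamma^{E+2}H\Big(\sum_kw_k\xi_k\Big)^2 .$$

The true values of $e$ are $\gamma^{E+2}H\xi_k^2$, so Step 1 also gives

$$\bar Q(e)=\gamma^{E+2}H\sum_kw_k\xi_k^2 .$$

Hence $\xi$ has zero variance under $w$, and $w$ is concentrated on one agent $k$.

On any federation, (9) now reads $\bar Q(e)=y_k(e)$. By (1), this means $L_k^E\bar Q=\bar Q$. Thus $\bar Q=Q_k^*$. ∎

## E Proof of Theorem 4

We use the fixed point index of continuous self-maps of a compact convex set (Granas and Dugundji, 2003). It assigns an integer to each relatively open and closed part of the fixed point set. Over a finite partition into such parts, the indices sum to $1$. If a part of the fixed point set of a homotopy is relatively open and closed, then all its slices have the same index.

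**A circle of federations.** The states are $o,\top,\bot$ and two corridors, each followed by one further state. Only $\top$ pays a reward. For $\alpha\in\mathbb R$, these two further states send agent $k$ to $\top$ with probabilities

$$\tfrac12+\tfrac14\cos(\alpha+2\pi k/n)\qquad\text{and}\qquad\tfrac12+\tfrac14\sin(\alpha+2\pi k/n),$$

and otherwise to $\bot$. Let $Z$ consist of $\top$, $\bot$ and the two corridor entrances. Both actions at $o$ move uniformly to $Z$.

Let $v_k(\alpha)\in\mathbb R^Z$ be agent $k$'s true values on $Z$. These $n$ vectors are distinct, and all equal $(H,0)$ on $(\top,\bot)$. The planes $\Pi_k(\alpha)=\operatorname{span}\{\mathbf 1,v_k(\alpha)\}$ therefore meet pairwise only in the constants.

For a server state $\theta$, define $W(\theta)\in\mathbb R^Z$ by

$$W(\theta)(s)=\sum_{t<E}\omega_t\max_aQ_t^k(s,a),\qquad Q_t^k=L_k^tQ_\theta .$$

The corridors have length $E$, so $W(\theta)$ depends on neither $k$ nor $\alpha$. It is continuous in $\theta$.

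**Each rest point selects one agent.** Suppose that a server contradicts the theorem, and let $\theta$ be a rest point of federation $\alpha$. We claim that $v_k(\alpha)\in\operatorname{span}\{\mathbf 1,W(\theta)\}$ for some $k$.

Otherwise, for every $k$ there is an arbitrarily small vector $\delta_k$, orthogonal to $\mathbf 1$ and $W(\theta)$, with $\langle\delta_k,v_k(\alpha)\rangle>0$. Let $a$ be greedy for $Q_\theta$ at $o$. Add $\delta_k$ to agent $k$'s transition probabilities for the other action.

No transition enters $o$, so by (1) every upload is unchanged. Thus $\theta$ is still a rest point. But the new federation is unanimous and every agent strictly rejects $a$, a contradiction.

It follows that $W(\theta)$ is nonconstant and lies in exactly one plane $\Pi_k(\alpha)$.

**Counting indices.** The sets

$$K_k=\{(\alpha,\theta):\ \theta\text{ is a rest point of federation }\alpha,\ \ W(\theta)\in\Pi_k(\alpha)\}$$

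are closed and partition the set of all rest points. Each is therefore relatively open as well. The index $i_k$ of a slice of $K_k$ is thus independent of $\alpha$, and $\sum_ki_k=1$.

Adding $2\pi/n$ to $\alpha$ relabels the agents cyclically. By symmetry, the round map is unchanged, while $\Pi_k$ becomes $\Pi_{k+1}$. Hence all the $i_k$ are equal, and $n\,i_1=1$. This is impossible for an integer $i_1$ and $n\ge2$. ∎
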